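# Hierarchical Mixture Models: the Threshold for Recovering the Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Sandler's hierarchical mixture model, each topic arises from its parent by a random mean-zero mutation whose law is chosen by an adversary. A mutation must have expected $L_1$ norm at least $\Delta$, and it must be spread over the $n$ terms of the vocabulary. The spread is measured by its *slope*, which is at most $\sqrt n/2$. A slope independent of $n$ suffices to classify documents along a known path. Whether the tree can be recovered from its leaf topics was left open.

We show that for fixed $\Delta<2$ and fixed depth at least three, the slope needed for this task is $\Theta(\sqrt{n/\log n})$. Below this threshold, the adversary can make all tree shapes on any fixed number of leaves statistically indistinguishable, even when the leaf topics are known exactly. Above it, a simple test on triples of leaves recovers the shape. If different branches must evolve independently and $\Delta$ is a sufficiently small constant, the threshold is $\Theta(\sqrt n/\log n)$. These results assume that the root topic is hidden. When the root is known and uniform, recovery is still impossible at slope $n^{1/2-\varepsilon}$, given $O(\log(1/\varepsilon))$ additional levels.

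**Keywords:** Mixture models, hierarchical clustering, lower bounds, phylogenetic mixtures

## 1 Introduction

A mixture model describes a document as a sample from a combination of topics, each of which is a distribution over terms. When the topics are known and well conditioned, the coefficients of the combination can be estimated from a short document [1, 5]. In a large collection, however, one rarely knows all the topics.

Sandler [8] addressed this difficulty with a model in which topics evolve along a tree. An adversary chooses the root topic and the law of each mutation, and chance decides the outcome. Sandler showed that one path of the tree is enough to place a document relative to that path. His guarantees require the slope of the mutations to exceed a quantity that does not depend on the size of the vocabulary.

The same paper proposes an algorithm that builds the tree from the leaf topics [8, Algorithm 3.2]. Its justification is a conjecture about how a pseudoinverse acts on topics of the same subtree. The conjecture is reported to hold for Gaussian mutations, and proving it is the first open problem listed there. Later identifiability results for topic hierarchies, such as [3], concern models in which the tree determines which topics share a document. We know of no earlier bound, in either direction, on the slope needed to recover the tree in the general model of [8].

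There is a good reason to expect a positive answer. Ignore normalization, and let $y_a,y_b,y_c$ be the weights of one term at three leaves. Suppose that the term has weight $x_r$ where $c$ branches off, and weight $x_u$ further down, where $a$ and $b$ separate. Since mutations have mean zero,

$$\mathrm E[(y_a-y_c)\,y_b]=\mathrm E[(x_u-x_r)^2]. \tag{1}$$

So second moments determine the tree, as they do for Brownian traits [4]. We show that $n$ terms can nevertheless reveal nothing about it, unless the slope is within a logarithmic factor of its maximum.

**Remark:** The closest earlier results come from phylogenetics. Steel, Székely and Hendy [10] showed that mixtures of Markov processes on different trees can have the same law at the leaves; see also [7]. Štefankovič and Vigoda [9] proved that, in a broad class of finite-state models, either such mixtures exist or a linear test identifies the tree. Their tests extend Lake's invariants [6]. We borrow this opposition between mixtures and tests. In our setting (1) is a linear test, so exact mimicry is impossible. Rare large values can hide a moment [2], but the slope condition limits such values, and the problem is to find the point at which they suffice.

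**1.1 Our Contributions.** First, we prove a lower bound in Sandler's model (Theorem 3.3). For every fixed number of leaves and every $\Delta<2$, all shapes can be made indistinguishable at slope $\Omega(\sqrt{n/\log n})$. No algorithm that sees only the leaves does asymptotically better than guessing. In particular, the conjecture of [8] cannot hold throughout the model in any form that would make the proposed algorithm correct. This construction uses two freedoms of the model: a topic may have a single child, and the adversary may inspect one branch before extending another.

Second, we remove both freedoms (Theorem 3.6). For $\Delta$ below a constant depending on the number of leaves, all shapes remain indistinguishable at slope $\Omega(\sqrt n/(\Delta\log n))$. Both constructions extend to a known uniform root, at slope $n^{1/2-2^{-d}}$, by adding a path of $d$ edges at the top (Corollary 3.7).

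Finally, we show that the first two bounds have the right order at fixed depth (Theorem 3.9). One algorithm matches both, and its slope requirement does not depend on the number of leaves, up to $\exp(n^{0.1})$ of them.

**1.2 Organization of the paper.** Section 2 recalls the model. Section 3 gives the constructions and then the algorithm. Section 4 lists what remains open.

## 2 Preliminaries

**2.1 Concentration bounds.** Besides the inequalities of Markov and Chebyshev, we need one standard bound.

LEMMA 2.1 (HOEFFDING'S INEQUALITY). *If $X_1,\dots,X_n$ are independent and $X_i$ lies in an interval of length $w_i$, then*

$$\Pr\Big[\big|\textstyle\sum_i (X_i-\mathrm EX_i)\big|\ge t\Big]\le 2\exp(-2t^2/\|w\|_2^2).$$

We call $\|w\|_2$ the *width* of the sum.

**2.2 Topic hierarchies.** We use the model of [8, Section 3.1]. The adversary, who may toss private coins, chooses a root distribution on $[n]$. He then repeatedly picks a childless node and specifies the mutation laws of all its children. A child of the topic $T$ is $(T+\mathcal E)/\|T+\mathcal E\|_1$. Given the past, the coordinates $\mathcal E_i$ are independent, $\mathcal E_i$ lies in an interval of length $W_i$, and

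$$\mathcal E_i\ge -T_i,\qquad \mathrm E\,\mathcal E_i=0,\qquad \mathrm E\|\mathcal E\|_1\ge\Delta,\qquad \mathrm{slope}[\mathcal E]:=\frac{\mathrm E\|\mathcal E\|_1}{\|W\|_2}\ge\sigma. \tag{2}$$

We call this a *$(\Delta,\sigma)$-adversary*. The first two conditions imply $\mathrm E\|\mathcal E\|_1<2$. Since $\mathrm E|\mathcal E_i|\le W_i/2$, the slope is at most $\sqrt n/2$.

As in [8], each choice may depend on everything generated so far. We call the adversary *oblivious* if the tree is fixed in advance and the law at a node depends only on his coins and on the mutations at its ancestors.

An adversary whose next move would violate (2), or who obtains the zero vector, *gives up* and stops building. Our adversaries do so with probability $o(1)$. Such runs are not counted as errors of an algorithm.

**2.3 The reconstruction problem.** Label the leaves by $[K]$. The *shape* of a tree is the family of sets of leaves that lie below its nodes. It ignores nodes with one child. An algorithm receives the $K$ leaf topics exactly and must output the shape.

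Consider one adversary for each shape on $[K]$. We call this family *indistinguishable* if, as $n\to\infty$, each adversary builds a tree of his shape with probability $1-o(1)$, and the joint laws of the leaf topics are pairwise at total variation distance $o(1)$. If there are $N$ shapes and one is chosen uniformly, every algorithm then succeeds with probability at most $1/N+o(1)$. Documents sampled from the leaves add no information.

## 3 Recovering the Hierarchy

**3.1 Analysis: Overview.** In our constructions the terms evolve independently, so it suffices to match the laws of a single term to within $o(1/n)$. By (1), these laws must differ in their second moments. But a constant difference in second moments, if carried by weights of order $M$, needs probability only of order $M^{-2}$. We therefore add auxiliary terms that move the difference from scale $M/2$ to scale $M$, and repeat until $M\gg\sqrt n$.

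The price is paid in the mean square of the ranges, which controls the slope. A general adversary pays a constant for each doubling, and so $O(\log n)$ in total (Section 3.3). An oblivious adversary enlarges the difference each time he moves it. Keeping the growth factor at $1+O(\theta)$ costs him $O(1/\theta)$ per doubling. He takes $\theta\approx1/\log n$ and pays $O(\log^2 n)$ (Section 3.4). Section 3.6 shows that neither cost can be avoided.

**3.2 From single terms to hierarchies.** All measures below are finitely supported, and $\|\cdot\|$ is the sum of absolute masses.

A *recipe* $\tau$ describes how the unnormalized weight of one term evolves on a given tree. It specifies a root weight $r_\tau$ and, at every other node, a law on $[0,M_\tau]$ whose mean is the weight at the parent. This law may depend on the weights of the same term at nodes already created. We call $M_\tau$ the *height* of the recipe, and write $\lambda_\tau$ for the joint law of the $K$ leaf weights.

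A *mixture* is a finite family of recipes with coefficients $\pi_\tau\ge0$. Its *leaf measure* is $\sum\pi_\tau\lambda_\tau$, and we put $m_j=\sum\pi_\tau M_\tau^j$. The adversary runs a mixture by giving each term $i$ an independent recipe $\tau(i)$, drawn with probabilities $\pi_\tau/m_0$. The topic at a node is its normalized weight vector.

If the parent has total weight $s$ and the weights change by $\xi$, then the mutation is $\mathcal E=\xi/s$. The first two conditions of (2) hold automatically, and

$$\mathrm E\|\mathcal E\|_1=\frac{\mathrm E\|\xi\|_1}{s},\qquad \mathrm{slope}[\mathcal E]\ge\frac{\mathrm E\|\xi\|_1}{(\sum_iM_{\tau(i)}^2)^{1/2}}. \tag{3}$$

Here the expectations are conditional on the past.

LEMMA 3.1 (RUNNING A MIXTURE). *For each shape on $[K]$, fix a tree and a mixture on it, the mixture depending on $n$. Suppose that the leaf measures have a common total mass $m_0\ge1$ and differ pairwise by $o(1/n)$ in norm. Suppose also that $m_2=O(V)$ and $m_4=o(nV^2)$, where $V=O(\log^2n)$. Then the laws of the leaf weight vectors are pairwise at distance $o(1)$, and with probability $1-o(1)$:*

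*(i) $\sum_iM_{\tau(i)}^2\le n(m_2+V)$;*

*(ii) every node has total weight $n\sum_\tau\pi_\tau r_\tau/m_0+o(n)$;*

*(iii) for any one prescribed recipe $\tau$, the terms that follow it have total weight $n\pi_\tau r_\tau/m_0+o(n)$ at every node.*

*Proof.* The terms are independent and identically distributed, so the distance between the laws is at most $n\cdot o(1/n)$. The sum in (i) has mean at most $nm_2$ and variance at most $nm_4=o(n^2V^2)$. The sums in (ii) and (iii) have the stated main terms as their means, and variance at most $nm_2=o(n^2)$. Chebyshev's inequality finishes the proof. ■

Both constructions use

$$J=\big\lceil\log_4(n\sqrt{\ln n})\big\rceil,\qquad\text{so that}\quad 4^{-J}=o(1/n),\quad 4^J=o(nJ).$$

They also use the following signed measures on the line, where $\delta_x$ is the unit mass at $x$:

$$e_M=\frac{\delta_M-\delta_0}{M},\qquad v_M=e_{M/2}-e_M=\frac{2\delta_{M/2}-\delta_0-\delta_M}{M}.$$

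Both have total mass zero. Their first moments are $1$ and $0$ respectively. The law on $\{0,M\}$ with mean $x$ is $\delta_0+xe_M$.

**3.3 Hiding the tree.** Realize a shape by its tree without one-child nodes, and then insert a node $p'$ just above each leaf $p$. The result has depth at most $K$. The adversary creates all other nodes before he creates the leaves.

Fix a height $M$, a leaf $b$ and a pattern $y\in\{0,M/2,M\}^{[K]\setminus b}$. We define two *switch recipes*. In both, the branching nodes and $b'$ have weight $M/2$. For $p\ne b$, the nodes $p'$ get independent uniform weights in $\{0,M/2,M\}$, and $p$ copies $p'$. In the first recipe $b$ also copies $b'$. In the second it does so unless the nodes $p'$, $p\neq b$, display the pattern $y$, in which case $b$ becomes $0$ or $M$ with equal probability.

The leaf laws of these recipes do not depend on the shape. The first minus the second is

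$$3^{1-K}\,\frac M2\;\delta_y\otimes v_M, \tag{4}$$

with $v_M$ in coordinate $b$. For $A\subseteq[K]$, let $e_M^A$ be the product measure with factor $e_M$ on $A$ and $\delta_0$ elsewhere.

LEMMA 3.2 (DOUBLING WITH SWITCHES). *If $|A|\ge2$ and $M\ge4$, then $e_{M/2}^A-e_M^A$ is a linear combination of leaf laws of switch recipes of height $M$, with coefficients $O_K(M^{-2})$.*

*Proof.* Replace $e_{M/2}$ by $e_M$ one coordinate at a time. The difference made at coordinate $b$ is $v_M$ times a measure on $\{0,M/2,M\}^{[K]\setminus b}$ of norm at most $(4/M)^{|A|-1}\le4/M$. Expand this measure into point masses and apply (4). ■

THEOREM 3.3 (GENERAL ADVERSARIES). *For every $K\ge3$ and $0<\Delta<2$ there are a constant $c>0$ and an indistinguishable family of $(\Delta,c\sqrt{n/\ln n})$-adversaries, one for each shape on $[K]$. Their trees have depth at most $K$.*

*Proof.* Choose $q\in(0,1)$ with $2(1-q)>\Delta$. Let $M_0\ge\max(4,q^{-K})$ be a constant to be fixed below, and put $M_j=2^jM_0$.

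The *base recipe* has root weight $1$. At each subsequent non-leaf node, the weight is multiplied by $1/q$ with probability $q$ and becomes $0$ otherwise. If $p'$ has weight $x_{p'}$, then leaf $p$ has law $\delta_0+x_{p'}e_{M_0}$. On every edge, a nonzero weight survives with probability at most $q$. Hence its expected absolute change is at least $2(1-q)$ times the weight at the parent.

On the tree $\mathcal T$, the leaf law of this recipe is

$$\sum_{A\subseteq[K]}c_A(\mathcal T)\,e_{M_0}^A,\qquad c_A(\mathcal T)=\mathrm E\prod_{p\in A}x_{p'}\in[0,q^{-K^2}].$$

For $|A|\le1$ we have $c_A(\mathcal T)=1$. Apply Lemma 3.2 to every other $A$ at the heights $M_1,\dots,M_J$. The leaf law becomes

$$\sum_{|A|\le1}e_{M_0}^A+\sum_\tau a_\tau(\mathcal T)\lambda_\tau+\rho_{\mathcal T},\qquad \rho_{\mathcal T}=\sum_{|A|\ge2}c_A(\mathcal T)\,e_{M_J}^A .$$

Here $\tau$ ranges over the switch recipes of these heights, and $|a_\tau(\mathcal T)|\le CM_\tau^{-2}$ with $C$ depending only on $K$ and $q$.

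Give the base recipe coefficient $1$, and give each switch recipe the coefficient $CM_\tau^{-2}-a_\tau(\mathcal T)\ge0$. The leaf measure of this mixture depends on $\mathcal T$ only through $\rho_{\mathcal T}$, which has mass zero and norm $O(4^{-J})$. There are $O_K(1)$ switch recipes of each height, so

$$m_0=O(1),\qquad m_2=O(J),\qquad m_4=O(4^J).$$

Thus Lemma 3.1 applies with $V=J$.

It remains to check (2). We have $\sum\pi_\tau r_\tau\le1+C'/M_0$, where $C'$ depends only on $K$ and $q$. By (ii) and (iii), applied to the base recipe, with probability $1-o(1)$ every edge satisfies

$$\mathrm E\|\xi\|_1=\Omega(n),\qquad \mathrm E\|\mathcal E\|_1\ge\frac{2(1-q)}{1+C'/M_0}-o(1).$$

Fix $M_0$ so that the fraction exceeds $\Delta$. By (i) and (3), every slope is $\Omega(n/\sqrt{nJ})$. ■

**3.4 Hiding the tree with independent branches.** We now use trees without one-child nodes. In this subsection, $C$ and the implied constants depend only on $K$.

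A *star* of height $M$ is a product of $K$ probability laws on $[0,M]$ with a common mean. It is the leaf law of a recipe on any tree: the internal nodes copy the root, and only the leaves mutate.

Fix $S\subset[K]$ with $2\le|S|<K$. An *$S$-fork* of height $M$ is a law $\frac12(\mu^-+\mu^+)\otimes\nu$. Here $\mu^\pm$ is a product over $S$ of laws with mean $r\pm\varepsilon$, where $\varepsilon>0$, and $\nu$ is a product over $[K]\setminus S$ of laws with mean $r$. All the factors live on $[0,M]$.

If $S$ is the set of leaves below a node $u$, a fork is also the leaf law of a recipe. The root has weight $r$, the node $u$ takes the weight $r\pm\varepsilon$ by a fair coin, and the other internal nodes copy their parents. Each leaf in $S$ reads the sign from its parent. Mixtures of stars and forks therefore give oblivious adversaries.

Let $D_p$ be the operator on measures on $\mathbb R^K$ that integrates out coordinate $p$ and puts $e_M$ in its place. Define $U_p$ in the same way with $v_M$. Put

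$$Z_k^M=\sum_{A\subseteq S,\,|A|=k}\ \prod_{p\in A}D_p,\qquad Y_k^M=\sum_{A\subseteq S,\,|A|=k}\ \prod_{p\in A}U_p .$$

Applied to a product of probability laws, $\sum_k\varepsilon^kZ_k^M=\prod_{p\in S}(I+\varepsilon D_p)$ adds $\varepsilon e_M$ to each factor in $S$. Operators on different coordinates commute, and $D_pU_p=0$ because $v_M$ has mass zero. Since $e_{M/2}=e_M+v_M$, it follows that

$$Z_k^{M/2}=\sum_{i=0}^kZ_i^M\,Y_{k-i}^M. \tag{5}$$

Two stars of height $M$ are *twins* if they have the same mean and the same factors outside $S$, and all their factors give mass at least $1/8$ to each of $0$ and $M$. The *size* of a linear combination is the sum of the absolute values of its coefficients.

LEMMA 3.4 (DIFFERENCES OF TWINS). *If $H$ is a star of height $M$ and $k\ge1$, then $M^kY_k^MH$ is a nonnegative combination, of size at most $C$, of differences $G-G'$ of twins.*

*Proof.* Signs do not matter, since twins can be exchanged. Write $H=\bigotimes_p\mu_p$ and

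$$H(t)=\bigotimes_p\Big((1-t)\mu_p+t\,\frac{\delta_0+\delta_M}2\Big).$$

This is a star for $0\le t\le1$, and a polynomial in $t$ of degree at most $K$. Lagrange's formula expresses $H(0)$ as a combination, of size $O(1)$, of its values at $K+1$ fixed points of $[1/2,1]$. So we may assume that every $\mu_p$ gives mass at least $1/4$ to each of $0$ and $M$.

Then $\mu_p'=\mu_p+Mv_M/8$ is a probability law with the same mean, and with mass at least $1/8$ at both endpoints. For $|A|=k$, the measure $(M/8)^k\prod_{p\in A}U_pH$ is obtained from $H$ by replacing $\mu_p$ with $\mu_p'-\mu_p$ for $p\in A$. Expanding all but one of these differences gives a signed sum of $2^{k-1}$ differences of twins. ■

Fix $0<\theta\le1/8$. A *remainder* of height $M$ and size $s$ is a measure

$$\sum_{k=2}^{|S|}(\theta M)^kZ_k^MH_k,$$

in which each $H_k$ is a linear combination, of size at most $s$, of stars of height $M$. A remainder has mass zero. Its norm is $O(s)$, because $\|\theta Me_M\|=2\theta$.

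The next lemma is the main step. It will be applied $J$ times, so we cannot afford to lose a constant factor in the size of the remainder.

LEMMA 3.5 (DOUBLING WITH FORKS). *Let $\rho$ be a remainder of height $M/2$ and size $s$. Then*

$$\rho+F=G+\rho',$$

*where $F$ is a nonnegative combination of $S$-forks and $G$ is a linear combination of stars, both of height $M$ and size at most $C\theta s$, and $\rho'$ is a remainder of height $M$ and size $(1/4+C\theta)s$.*

*Proof.* Put $\varepsilon=\theta M$ and drop the superscript $M$. By (5),

$$\rho=\sum_{i\ge0}\varepsilon^iZ_iN_i,\qquad N_i=\sum_{k\ge\max(i,2)}2^{-k}\,\theta^{k-i}\,M^{k-i}Y_{k-i}H_k .$$

By Lemma 3.4, the summands with $k>i$ form a nonnegative combination of differences of twins, of size $O(\theta s)$. The measures $N_0$ and $N_1$ have no other summands. For $i\ge2$, the only other summand is $2^{-i}H_i$, which has size at most $s/4$.

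We need to cancel the term $i=1$. Write $N_1=\sum_tc_t(G_t-G_t')$ with $c_t\ge0$ and $\sum c_t=O(\theta s)$. Let $F_t$ be the average of two measures: $G_t$ with $-\varepsilon e_M$ added to each factor in $S$, and $G_t'$ with $+\varepsilon e_M$ added to each factor in $S$. These additions move mass $\theta\le1/8$ between $0$ and $M$, so the factors remain probability laws. As $G_t$ and $G'_t$ are twins, $F_t$ is an $S$-fork. Moreover,

$$2F_t=(G_t+G_t')-\varepsilon Z_1(G_t-G_t')+\sum_{k\ge2}\varepsilon^kZ_k\big((-1)^kG_t+G_t'\big).$$

Take $F=\sum_t2c_tF_t$. In $\rho+F$ the terms with $Z_1$ cancel. The terms with $Z_0=I$ give $G=N_0+\sum_tc_t(G_t+G_t')$. The other terms form a remainder of size $s/4+O(\theta s)$. ■

THEOREM 3.6 (OBLIVIOUS ADVERSARIES). *For every $K\ge3$ there are $c,\Delta_0>0$ with the following property. For each fixed $0<\Delta\le\Delta_0$ there is an indistinguishable family of oblivious $\big(\Delta,\,c\sqrt n/(\Delta\ln n)\big)$-adversaries, one for each shape on $[K]$. Their trees have no one-child nodes.*

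*Proof.* Take $\theta=1/J$ and $M_j=2^jJ$, so that $\theta M_0=1$. Let $G_*=(\delta_0+e_{M_0})^{\otimes K}$. For each $S$ with $2\le|S|<K$, put

$$F_S=\sum_{k\text{ even}}Z_k^{M_0}G_* .$$

This is an $S$-fork with $r=\varepsilon=1$: its factors in $S$ are either all $\delta_0$ or all $\delta_0+2e_{M_0}$. The difference $F_S-G_*$ is a remainder of height $M_0$ and size $1$.

Apply Lemma 3.5 successively at the heights $M_1,\dots,M_J$. The $j$-th remainder has size $4^{-j}(1+4C/J)^j=O(4^{-j})$. Add the resulting identities, and move the stars with negative coefficients to the side of the forks. We obtain

$$P_S=Q_S+\rho_S,\qquad\|\rho_S\|=O(4^{-J}),$$

where $\rho_S$ is a remainder, $P_S$ is a mixture of $S$-forks and stars, and $Q_S$ is a mixture of stars alone. The mixtures contain $F_S$ and $G_*$, respectively, with coefficient $1$. Their other recipes have heights $M_j$, $1\le j\le J$, with total coefficient $O(4^{-j}/J)$ at height $M_j$.

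For a given tree, use $P_S$ if $S$ is the set of leaves below one of its nodes, and $Q_S$ otherwise. Add these mixtures over all $S$. Also add, with coefficient $1$, the *filler* star $(\frac12\delta_0+\frac12\delta_{2R})^{\otimes K}$, where $R\ge1$ is a constant to be chosen.

The leaf measures of different trees have equal mass and differ by $O(4^{-J})$. Once $n$ is so large that $J\ge R$,

$$m_0=O(1),\qquad \sum\pi_\tau r_\tau=O(R),\qquad m_2=O(J^2),\qquad m_4=O(4^JJ^3).$$

So Lemma 3.1 applies with $V=J^2$. With probability $1-o(1)$, every node has total weight $O(Rn)$, we have $\sum_iM^2_{\tau(i)}=O(nJ^2)$, and the following estimates hold.

On an edge into a leaf, the filler terms give $\mathrm E\|\xi\|_1=\Omega(Rn)$. By (3), $\mathrm E\|\mathcal E\|_1=\Omega(1)$ and the slope is $\Omega(R\sqrt n/J)$.

On an edge into an internal node with leaf set $S$, the terms following $F_S$ give $\mathrm E\|\xi\|_1=\Omega(n)$. Hence $\mathrm E\|\mathcal E\|_1=\Omega(1/R)$. Only $S$-forks change on this edge, and each has range $2\theta$ times its height. The ranges therefore have Euclidean norm $O(\sqrt n)$, and the slope is $\Omega(\sqrt n)$.

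Thus, for some $\Delta_0$ depending only on $K$, every edge has $\mathrm E\|\mathcal E\|_1\ge\Delta_0/R$ and slope $\Omega(R\sqrt n/J)$. Take $R=\Delta_0/\Delta$. ■

**3.5 A known root.** So far the heavy terms have been placed in a hidden root. They can instead be grown from a uniform root.

COROLLARY 3.7 (UNIFORM ROOT). *Fix $d\ge1$. Theorems 3.3 and 3.6 hold with a uniform root topic and slope $n^{1/2-2^{-d}}$, if a path of $d$ edges is added above each tree.*

*Proof.* In both constructions, for large $n$, all root weights lie between $1$ and $n^{1/2+o(1)}$. (Twins of height $M$ have mean at least $M/8$.) Multiply all weights by a large constant $\kappa$, so that now $r_\tau\ge\kappa$. Put $Z=\sum\pi_\tau r_\tau=\Theta(1)$.

The number $Z$ is the first moment of one coordinate of the leaf measure. Every summand of $\rho_{\mathcal T}$ or $\rho_S$ has two factors of mass zero, and so contributes nothing to this moment. Hence $Z$ does not depend on the shape.

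Each term starts with weight $1$ and is assigned the recipe $\tau$ with probability $\pi_\tau r_\tau/Z$. Let

$$\eta=\frac1{2^d-1},\qquad a_k=(1+\eta)(1-2^{-k}),$$

so that $a_0=0$, $a_d=1$ and $2a_k-a_{k-1}=1+\eta$. On the $k$-th new edge, the weight $r_\tau^{a_{k-1}}$ becomes $r_\tau^{a_k}$ with probability $r_\tau^{a_{k-1}-a_k}$. Otherwise it becomes $0$ and stays there. A term that survives all $d$ edges then follows its recipe.

A term survives with recipe $\tau$ with probability $\pi_\tau/Z$. Below the new path we therefore have the old mixture, rescaled and diluted by a constant factor with terms of weight zero. The earlier proofs apply to it, with the same bound $\Delta$ and a constant loss in the slope.

On a new edge the survival probability is at most $\kappa^{-2^{-d}}$, so $\mathrm E\|\mathcal E\|_1\ge\Delta$ for large $\kappa$. The total weight at each node of the path has mean $n$ and variance $O(nm_2)$, so it is $n+o(n)$ with probability $1-o(1)$. The expected squared range of a term on the $k$-th edge is

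$$\sum_\tau\frac{\pi_\tau r_\tau}Z\,r_\tau^{2a_k-a_{k-1}}=\frac1Z\sum_\tau\pi_\tau r_\tau^{2+\eta}\le n^{\eta/2+o(1)}.$$

By Markov's inequality, with probability $1-o(1)$ the slope is at least $n^{1/2-\eta/4-o(1)}$. Finally, $\eta/4<2^{-d}$. ■

**3.6 Algorithm.** Write $ab|c$ if the lowest common ancestor of the leaves $a$ and $b$ is not an ancestor of $c$. We test this relation with a bounded version of (1). The constructions above exploit sudden changes between adjacent scales, so we spread the truncation over $\Theta(\log n)$ scales. This is the logarithmic cutoff familiar from planar potential theory. Put

$$L=\frac{\ln n}{10},\qquad\varphi(x)=\max\Big(0,\,1-\frac{\ln(1+x)}L\Big),\qquad g(x)=\int_0^x\varphi(y)^2\,dy .$$

The function $g$ is nondecreasing and concave. Both $g(x)$ and $xg'(x)$ lie in $[0,n^{0.1}]$.

ALGORITHM 3.1 (SHAPE FROM LEAF TOPICS).

Input: The leaf topics $T^{(1)},\dots,T^{(K)}$ and the parameter $\Delta$.
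Output: A shape.

1. *For all distinct $a,b,c$, compute $\Psi(a,b,c)=\sum_i\big(T_i^{(a)}-T_i^{(c)}\big)\,g\big(nT_i^{(b)}\big)$.*
2. *Declare $ab|c$ if $\Psi(a,b,c)>\Delta^2/16$.*
3. *Return the singletons and, for each $a\neq b$, the set consisting of $a$, $b$ and all $c$ for which $ab|c$ was not declared.*

If all the declarations are right, step 3 lists the leaves below each branching node. The algorithm uses $O(K^3n)$ arithmetic operations and evaluations of $g$. Its analysis rests on a bound for the bias that the curvature of $g$ introduces.

LEMMA 3.8 (BIAS OF ONE MUTATION). *Let $L\ge1$ and $x,x'\ge0$. Let $\xi$ have mean zero, with $\xi\ge-x$ and $|\xi|\le B$. Then $|\mathrm E\,g(x+\xi)-g(x)|$ is at most each of*

$$\text{(a)}\quad\frac{8B}L,\qquad\qquad\text{(b)}\quad\frac{4\varphi(x')B}L+\frac{6(B+|x'-x|)}{L^2}.$$

*Proof.* The bias equals $\mathrm E\int_x^{x+\xi}(\varphi(y)^2-\varphi(x)^2)\,dy$. Put $\ell(y)=|\ln\frac{1+y}{1+x}|$, so that $|\varphi(y)-\varphi(x)|\le\ell(y)/L$.

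For $x<y\le x+B$, the integrand has absolute value at most $2\varphi(x)\ell/L$. Here $\ell\le\sqrt{B/(1+x)}$, because $\ln(1+t)\le\sqrt t$.

For $y<x$, it has absolute value at most $2\varphi(x)\ell/L+\ell^2/L^2$. The averages of $\ell$ and $\ell^2$ over $[x+\xi,x]$ are at most $\int_0^1|\ln t|\,dt=1$ and $\int_0^1\ln^2t\,dt=2$.

The positive and negative parts of $\xi$ have the same mean, which is at most $\min(x,B)$. The absolute bias is therefore at most

$$\frac2L\Big(\varphi(x)+\frac1L\Big)\min(x,B)\Big(1+\sqrt{\tfrac B{1+x}}\Big)\ \le\ \frac4L\Big(\varphi(x)+\frac1L\Big)\min\Big(B,\sqrt{(1+x)B}\Big),$$

where the inequality follows by considering $B\le1+x$ and $B>1+x$ separately. This gives (a). For (b), substitute $\varphi(x)\le\varphi(x')+\frac1L\sqrt{|x'-x|/(1+x)}$ and use $2\sqrt{B|x'-x|}\le B+|x'-x|$. ■

THEOREM 3.9 (MATCHING UPPER BOUNDS). *Fix $h$ and $\Delta>0$, and let $n$ be sufficiently large. Suppose that a $(\Delta,\sigma)$-adversary builds a hierarchy with an arbitrary root, depth at most $h$ and at most $\exp(n^{0.1})$ leaves. Suppose that either*

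$$\sigma\ge\frac{3000h^2}\Delta\sqrt{\frac n{\ln n}},\qquad\text{or the adversary is oblivious and}\quad\sigma\ge\frac{3000h^2}\Delta\cdot\frac{\sqrt n}{\ln n}.$$

*Then Algorithm 3.1 errs with probability at most $\exp(-n^{0.2})$.*

*Proof.* Name each potential node by the sequence of child indices leading to it. There are $\exp(O(n^{0.1}))$ triples of names. Fix one triple $a,b,c$, and follow the at most $3h$ steps at which nodes on the paths to them are created, treating siblings one at a time. We show that the probability that they become leaves and receive a wrong declaration is $O(\exp(-2n^{0.2}))$. A union bound then proves the theorem.

*Removing the normalization.* Give the root the weight vector $nT^{(\mathrm{root})}$. If a parent has vector $x$, give its child the vector $x+\xi$, where $\xi=\|x\|_1\mathcal E$. Topics are then the normalized weight vectors. We use the same letter for a node and its vector, and apply $g$ coordinatewise.

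The coordinate $\xi_i$ has range $B_i=\|x\|_1W_i$, and $|\xi_i|\le B_i$. As long as $\|x\|_1\le2n$, condition (2) gives

$$\|B\|_2\le\beta:=4n/\sigma=O(\sqrt n\log n).$$

At each step we will consider a bounded number of sums $\sum_if_i(\xi_i)$, with the $f_i$ determined by the past and with width $O(\beta n^{0.1})\le n^{0.65}$. By Lemma 2.1, each lies within $n^{0.75}$ of its conditional mean, except with probability $2\exp(-2n^{0.2})$. We assume from now on that no exception occurs.

Applied to $\sum_i\xi_i$, this shows inductively that all the nodes considered have total weight $n+O(n^{0.75})$. Since $g\le n^{0.1}$ and $|g(sx)-g(x)|\le n^{0.1}|\ln s|$, we get

$$n\Psi(a,b,c)=\langle a-c,\,g(b)\rangle+O(n^{0.85}).$$

Let $u$ be the lowest common ancestor of $a,b$, and let $v$ be that of $b,c$. With $y=(a-u)-(c-v)$,

$$\langle a-c,g(b)\rangle=\langle y,g(b)\rangle+\langle u-v,g(b)\rangle. \tag{6}$$

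*The first term of (6).* The vector $y$ is a signed sum of increments at nodes off the path to $b$. Let $y_t$ be the part generated by time $t$, and let $b_t$ be the lowest node then existing on the path to $b$. We have $y_0=0$ and $\|y_t\|_2\le2h\beta$.

A step off the path changes $\langle y_t,g(b_t)\rangle$ by $0$ or by $\pm\langle\xi,g(b_t)\rangle$, which has mean zero. A step on the path changes it by $\langle y_t,g(b_t+\xi)-g(b_t)\rangle$. By Lemma 3.8(a) and Cauchy–Schwarz, the mean of this change is at most $16h\beta^2/L$ in absolute value. Under the first hypothesis, it follows that

$$|\langle y,g(b)\rangle|\le16h^2\beta^2/L+o(n)\le\Delta^2n/200+o(n). \tag{7}$$

For an oblivious adversary, the law of the hierarchy does not depend on the order of creation. We may therefore create the path to $b$ first. Then $y_t=0$ at every step on that path, and $\langle y,g(b)\rangle=o(n)$. So the final bound in (7) holds under either hypothesis.

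*The second term of (6).* It vanishes if $u=v$. Otherwise let $r$ be the higher and $z$ the lower of $u,v$, and put $d=z-r$. The term equals $\langle d,g(b)\rangle$ if $ab|c$, and $-\langle d,g(b)\rangle$ if not. Put

$$\bar z_i=\max(z_i,r_i),\qquad Q^2=\sum_id_i^2\,\varphi(\bar z_i)^2,$$

and write

$$\langle d,g(b)\rangle=\langle d,g(r)\rangle+\langle d,g(z)-g(r)\rangle+\langle d,g(b)-g(z)\rangle .$$

The first summand consists of at most $h$ sums of conditional mean zero, so it is $o(n)$. The second is at least $Q^2$, because $g'=\varphi^2$ is nonincreasing.

For the third, apply Lemma 3.8(b) with $x'=\bar z_i$ at each step from $z$ to $b$. Both $\|d\|_2$ and $\|\bar z-b_t\|_2$ are at most $h\beta$. By Cauchy–Schwarz, each step has conditional mean at most $4Q\beta/L+12h^2\beta^2/L^2$ in absolute value. Using $4hQ\beta/L\le Q^2/2+8h^2\beta^2/L^2$, we obtain under either hypothesis

$$\langle d,g(b)\rangle\ge\frac{Q^2}2-\frac{20h^3\beta^2}{L^2}-o(n)\ge\frac{Q^2}2-\frac{\Delta^2n}{200}-o(n). \tag{8}$$

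*The size of $Q$.* Let $\xi^*$ be the first increment on the path from $r$ to $z$. By (2) and concentration, $\|\xi^*\|_1\ge\Delta n-o(n)$. The inner product of each later increment with $\operatorname{sgn}\xi^*$ has conditional mean zero. Hence

$$\|d\|_1\ge\langle\operatorname{sgn}\xi^*,d\rangle\ge\Delta n-o(n).$$

A coordinate with $\varphi(\bar z_i)<1/2$ has $\bar z_i>n^{0.05}-1$. There are $O(n^{0.95})$ such coordinates, and they contribute $O(\beta n^{0.475})=o(n)$ to $\|d\|_1$. Cauchy–Schwarz on the other coordinates gives $Q^2\ge\Delta^2n/4-o(n)$.

We now combine (6), (7) and (8). If $ab|c$, then $\Psi(a,b,c)\ge\Delta^2(1/8-1/100)-o(1)$. If not, the second term of (6) is nonpositive, and $\Psi(a,b,c)\le\Delta^2/200+o(1)$. The threshold $\Delta^2/16$ separates the two cases. ■

## 4 Conclusions and Open Problems

The two tasks studied in [8] need very different assumptions. Classification along a known path works at a slope independent of the vocabulary. At fixed depth and fixed $\Delta$, recovering the shape from the leaves alone needs slope $\Theta(\sqrt{n/\log n})$. With independent branches and small $\Delta$, it needs slope $\Theta(\sqrt n/\log n)$.

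Several questions remain. For a known root we have a lower bound at each depth, but not the exact exponent. We do not know whether one-child nodes are necessary in Theorem 3.3, or whether Theorem 3.6 extends to all $\Delta<2$. Finally, our algorithm assumes exact leaf topics. It would be useful to know how much labeled text it needs above the threshold.
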